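\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathbf{B}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Sharp limits of proportional boundary feedback stabilization for the Saint-Venant-Exner equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a uniform flow of the Saint-Venant-Exner equations, with quadratic friction and cubic sediment flux, can be locally exponentially stabilized in $H^2$ by proportional boundary feedback on channels of every length. This is possible if and only if the Froude number does not exceed an explicit threshold. The threshold is always above $8.75$, whereas for weak sediment transport the partially dissipative structure is lost near Froude number $2$.
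As an application, we study the two-gain physical boundary conditions considered by Wang, Wang and Yao. For a fixed Froude number in $(1,(9+\sqrt{73})/2)$ other than $2$, and weak sediment transport, they stabilize very short channels and long channels, but no channel in an intermediate range. We find the upper end of this range to leading order.
\end{abstract}

\section{Introduction and main results}

Flows in open channels are governed by hyperbolic balance laws and are controlled from the ends of the channel. The simplest controllers are proportional: the incoming waves are constant linear combinations of the outgoing ones. We refer to \cite{BC} for the general theory.

The usual way to design such a controller is to construct a Lyapunov function. For the linearized Saint-Venant-Exner equations, which describe water flowing over a movable bed, this was done by Diagne, Bastin and Coron \cite{DBC} under a diagonal stability condition on the source, and by Herty and Yong \cite{HY} under the structural stability condition of \cite{Yong}; see also \cite{PW}. Wang, Wang and Yao \cite{WWY} proved that this partially dissipative structure yields local $H^2$ stabilization of quasilinear systems, and applied their theorem to the nonlinear Saint-Venant-Exner equations under physical boundary conditions. The structure places no restriction on the length of the channel, but it restricts the Froude number.

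A second way is backstepping. It stabilizes the linearized equations in subcritical and supercritical regimes \cite{DDTK}, but requires the full state or an infinite-dimensional observer.

In the opposite direction, proportional feedback is known to fail for some systems on long intervals \cite[Chapter 5]{BC}, \cite{GG}. For a class of $2\times2$ systems, Huang, Wang and Zhou \cite{HWZ} established a dichotomy: the stabilizable lengths form an interval $(0,L_c)$ with $L_c\le\infty$.

In this paper we ask how far the results of \cite{WWY} on the Saint-Venant-Exner equations can be extended. We find the exact range of flows that proportional feedback can stabilize for every length. We also show that the physical boundary conditions have a limitation of a different kind, for which the dichotomy fails.

Precisely, we consider on $0<x<L$ the system
\begin{equation}\label{SVE}
\begin{aligned}
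&H_t+VH_x+HV_x=0,\qquad B_t+aV^2V_x=0,\\
&V_t+VV_x+gH_x+gB_x=gS_b-C_fV^2/H
\end{aligned}
\end{equation}
for the depth $H$, the bed elevation $B$ and the velocity $V$. The constants $g,a,S_b,C_f$ are positive. Let $(H_*,B_*,V_*)$ be a constant equilibrium, so that $gS_bH_*=C_fV_*^2$, with $H_*,V_*>0$. The dimensionless parameters are
\begin{equation}
F=\frac{V_*}{\sqrt{gH_*}},\qquad f=F^{-2},\qquad \eps=ga,\qquad \ell=\frac{C_fL}{H_*}.
\end{equation}
We measure $x$ in units of $H_*/C_f$ and $t$ in units of $H_*/(C_fV_*)$, and put
\[
U=(h,b,v)^T=\Big(\frac{H-H_*}{H_*},\frac{B-B_*}{H_*},\frac{V-V_*}{V_*}\Big)^T.
\]
Then \eqref{SVE} becomes
\begin{equation}\label{sys}
U_t+\mathbf A(U)U_x=\mathbf Q(U),\qquad 0<x<\ell,
\end{equation}
where
\[
\mathbf A(U)=\begin{pmatrix}1+v&0&1+h\\0&0&\frac{\eps}{f}(1+v)^2\\ f&f&1+v\end{pmatrix},\qquad
\mathbf Q(U)=\begin{pmatrix}0\\0\\1-\frac{(1+v)^2}{1+h}\end{pmatrix}.
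\]
The characteristic polynomial of $\mathbf A(0)$ is
\[
\chi(\lambda)=\lambda^3-2\lambda^2+(1-f-\eps)\lambda+\eps .
\]
Since $\chi(0)>0>\chi(1)$, its roots satisfy $\lambda_1<0<\lambda_2<1<\lambda_3$. Let $\xi_1,\xi_2,\xi_3$ be the coordinates of $U$ in a corresponding basis of eigenvectors. As in \cite{WWY}, a proportional feedback is a boundary condition
\begin{equation}\label{bc}
\begin{pmatrix}\xi_2(t,0)\\ \xi_3(t,0)\\ \xi_1(t,\ell)\end{pmatrix}
=\K\begin{pmatrix}\xi_2(t,\ell)\\ \xi_3(t,\ell)\\ \xi_1(t,0)\end{pmatrix},
\end{equation}
where $\K$ is any real $3\times3$ matrix. It may couple the two ends of the channel. We use the following well-posedness result, see \cite[Appendix B]{BC} and \cite[Proposition 1.1]{WWY}.

\begin{prop}\label{wp}
There is $\delta_0>0$ with the following property. If $\|U_0\|_{H^2}\le\delta_0$ and $U_0$ satisfies the $C^1$ compatibility conditions, then \eqref{sys}, \eqref{bc} has a unique maximal solution $U\in C^0([0,t_*);H^2(0,\ell))$ with $U(0)=U_0$. If $\|U(t)\|_{H^2}\le\delta_0$ on $[0,t_*)$, then $t_*=\infty$.
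\end{prop}

We call $\K$ \emph{stabilizing} for the length $\ell$ if there are $C,\nu>0$ such that all sufficiently small compatible data give global solutions with
\[
\|U(t)\|_{H^2}\le Ce^{-\nu t}\|U_0\|_{H^2},\qquad t\ge0 .
\]
The constants and the size of the data may depend on $\ell$. We write $\sigma(\K,\ell)$ for the supremum of the real parts of the eigenvalues of the linearized closed-loop system.

For $0<\eps<1/4$, let $m$ be the unique root in $(0,1)$ of $m(2m^2+5m-6)=4\eps$, and set
\begin{equation}\label{Fc}
F_c(\eps)=\frac{2}{\sqrt{(1-m)(2m^2+m-2)}} .
\end{equation}
For $\eps\ge1/4$ set $F_c(\eps)=+\infty$. Finally, let
\begin{equation}\label{rj}
r_j=\frac{3-2\lambda_j}{\chi'(\lambda_j)}\quad(j=1,2,3),\qquad
\sigma_*=\frac{r_3-r_1}{\lambda_3^{-1}-\lambda_1^{-1}} .
\end{equation}

\begin{thm}\label{thm1}
Let $\eps>0$ and $F>0$.
\begin{itemize}
\item[(i)] If $F\le F_c(\eps)$, then $\K=0$ is stabilizing for every $\ell>0$.
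\item[(ii)] If $F>F_c(\eps)$, then no matrix $\K$ is stabilizing when $\ell$ is sufficiently large. More precisely, $\sigma_*>0$, we have $\sigma(0,\ell)\le\sigma_*$ for every $\ell$, and
\[
\lim_{\ell\to\infty}\ \inf_{\K}\ \sigma(\K,\ell)=\sigma_* .
\]
\end{itemize}
\end{thm}

\begin{rem}
The maximum of $(1-m)(2m^2+m-2)$ on $(0,1)$ is $(19\sqrt{19}-80)/54$, so $F_c(\eps)>8.75$ for every $\eps$. Moreover,
\[
F_c(\eps)\to F_0:=\frac{9+\sqrt{73}}2\approx8.77\qquad(\eps\to0).
\]
By comparison, the partially dissipative structure requires $F^2(1-4\eps/3)\le4$, as we recall in Section 2. The assumption $\lambda_2<-\lambda_1$ made in \cite[Section 5]{WWY} amounts to $F^2(1-\eps/2)<1$.
\end{rem}

The physical boundary conditions of \cite{WWY} are, in dimensionless form,
\begin{equation}\label{phys}
b(t,0)=0,\qquad v(t,0)=-k_1h(t,0),\qquad v(t,\ell)=-k_2\big(h(t,\ell)+b(t,\ell)\big).
\end{equation}
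They can be written as \eqref{bc} exactly when $k_1\ne f/(\lambda_1-1)$ and $k_2\ne f/(1-\lambda_1)$. We call such gains admissible. With $y^+=\max\{y,0\}$, put
\begin{equation}\label{Gamma}
\Gamma=\frac{3F^2}{F^2-1}-\frac{F(F-2)^+}{2(F+1)},
\end{equation}
which is positive for $1<F<F_0$.

\begin{thm}\label{thm2}
Let $1<F<F_0$, $F\ne2$, and $0<\theta<1$. There are $c_0,C_0,\eps_0>0$, depending only on $F$ and $\theta$, such that the following holds for \eqref{sys}, \eqref{phys} when $0<\eps<\eps_0$.
\begin{itemize}
\item[(i)] If $\ell\le c_0\eps$, the gains $k_1=f/(\lambda_3-1)$, $k_2=f/(1-\lambda_2)$ are stabilizing.
\item[(ii)] If $C_0\eps\le\ell\le(1-\theta)\Gamma^{-1}\log(1/\eps)$, no admissible gains are stabilizing.
\item[(iii)] If $\ell\ge(1+\theta)\Gamma^{-1}\log(1/\eps)$, the gains $k_1=1$, $k_2=0$ are stabilizing.
\end{itemize}
\end{thm}

\begin{rem}
For these flows the set of lengths that \eqref{phys} can stabilize is not an interval. This includes $1<F<2$, where the partially dissipative structure holds. For $F<1$ and small $\eps$, every length can be stabilized by \eqref{phys} (Remark \ref{sub}). Thus, for weak sediment transport, the restriction to essentially subcritical flows in \cite[Theorem 5.1]{WWY} reflects a real limitation of the boundary conditions.
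\end{rem}

\begin{rem}
For fixed separated boundary conditions, eigenvalues on long intervals are known to accumulate where two spatial exponents have equal real parts. This is the global instability of Kulikovskii \cite{Kul} and the absolute spectrum of Sandstede and Scheel \cite{SS}, and it is the mechanism behind Theorem \ref{thm1}(ii). Here the lower bound must hold uniformly over all gains, which may depend on $\ell$, and the stability statement must hold for every length. For related studies of convective and absolute instability in channels, see \cite{DV,VCRC}.
\end{rem}

In Section 2 we reduce the eigenvalue problem to the study of one cubic equation. In Section 3 we state six lemmas and deduce Theorem \ref{thm1}. The lemmas are proved in Section 4, and Section 5 applies them to the physical boundary conditions.

\section{Transformation of the system}

We introduce
\[
\tau_j=\frac1{\lambda_j}-\frac23,\qquad T=-\tau_1,\qquad\text{so that}\quad \tau_1<-\tfrac23<\tau_3<\tfrac13<\tau_2,
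\]
and
\[
p(z)=\prod_{j=1}^3(z-\tau_j)=z^3+Ez^2-Gz+J,
\]
where $E=T-\tau_2-\tau_3$, $G=T(\tau_2+\tau_3)-\tau_2\tau_3$ and $J=T\tau_2\tau_3$. Note that $\eps p(z)=(z+\frac23)^3\chi\big(1/(z+\frac23)\big)$. The vector polynomial
\[
R(z)=\Big(z+\tfrac23,\ \tfrac{\eps}{f}(z+\tfrac23)(\tfrac13-z),\ \tfrac13-z\Big)^T
\]
satisfies, with $e_3=(0,0,1)^T$,
\begin{equation}\label{Rid}
\big(\mathbf I-(z+\tfrac23)\mathbf A(0)\big)R(z)=\eps p(z)e_3,\qquad \mathbf Q_U(0)R(z)=3ze_3 .
\end{equation}
Hence $R(\tau_j)$ is an eigenvector for $\lambda_j$, and we normalize $\xi$ by $U=\sum_j\xi_jR(\tau_j)$. Since $e_3=R(-\frac23)$, Lagrange interpolation shows that $e_3$ has coordinates $-\lambda_j/(\eps p'(\tau_j))$. The linearized system is therefore
\begin{equation}\label{lin}
\xi_t+\Lambda\xi_x=\Lambda\M_0\xi,\qquad \Lambda=\diag(\lambda_j),\qquad (\M_0)_{jk}=-\frac{3\tau_k}{\eps p'(\tau_j)} .
\end{equation}
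The diagonal entries of $\M_0$ are the numbers $r_j$ in \eqref{rj}. We have $r_1>0>r_2$, and $r_3$ has the sign of $\tau_3$. The matrix $\M_0$ has rank one and trace zero, so $\M_0^2=0$.

Solutions of \eqref{lin} satisfy
\begin{equation}\label{energy}
\partial_t\sum_j\frac{\tau_jp'(\tau_j)}{\lambda_j}|\xi_j|^2+\partial_x\sum_j\tau_jp'(\tau_j)|\xi_j|^2=-\frac6\eps\Big|\sum_j\tau_j\xi_j\Big|^2 .
\end{equation}
Up to a constant factor, this is the energy used in \cite{WWY}. It is positive definite exactly when $\tau_3<0$. Conversely, every symmetrizer is diagonal in the variables $\xi$, so the source can be dissipative only if $r_3\le0$. This means $\chi(3/2)\le0$, that is, $F^2(1-4\eps/3)\le4$.

The problem \eqref{lin}, \eqref{bc} defines a $C_0$ semigroup $S(t)$ on $L^2(0,\ell)$ \cite[Appendix A]{BC}, whose generator has compact resolvent. Write \eqref{bc} as $\B_0\xi(t,0)+\B_1\xi(t,\ell)=0$. The eigenvalues are the zeros of
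\begin{equation}\label{Delta}
\Delta(s)=\det\big(\B_0+\B_1e^{\ell\M(s)}\big),\qquad \M(s)=\M_0-s\Lambda^{-1}.
\end{equation}
We call the feedback \emph{local} if it has the form
\begin{equation}\label{local}
\xi_j(t,0)=\pi_j\xi_1(t,0)\quad(j=2,3),\qquad \xi_1(t,\ell)=\eta_2\xi_2(t,\ell)+\eta_3\xi_3(t,\ell).
\end{equation}
In that case, up to sign,
\begin{equation}\label{Dlocal}
\Delta(s)=(1,-\eta_2,-\eta_3)\,e^{\ell\M(s)}\,(1,\pi_2,\pi_3)^T .
\end{equation}

For $s\ne0$ put $\zeta=3/(\eps s)$. Then $\M(s)=-s(\frac23\mathbf I+\mathbf N)$, where $\mathbf N_{jk}=\tau_j\delta_{jk}+\zeta\tau_k/p'(\tau_j)$. This rank-one perturbation of a diagonal matrix has characteristic polynomial
\begin{equation}\label{P}
P(z)=p(z)-\zeta z .
\end{equation}
Its roots $z_j$ satisfy
\begin{equation}\label{vieta}
z_2+z_3=\tau_2+\tau_3-(z_1+T),\qquad z_1z_2z_3=-J .
\end{equation}
The eigenvalues of $\M(s)$ are $\mu_j=-s(z_j+\frac23)$. By \eqref{Rid}, the corresponding solutions are $U=e^{st+\mu_jx}R(z_j)$. Near $s=\infty$ the roots are holomorphic, and we label them so that
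\begin{equation}\label{hf}
z_j=\tau_j-\frac{r_j}s+O(s^{-2}),\qquad \mu_j=-\frac s{\lambda_j}+r_j+O(s^{-1}).
\end{equation}

When the roots are simple, $e^{\ell\M(s)}=\sum_je^{\ell\mu_j}\Pi_j$, where $\Pi_j$ are the spectral projections of $\mathbf N$. They tend to the coordinate projections as $s\to\infty$. If $\tau_3\ne0$, taking residues in the Sherman--Morrison formula for $(z-\mathbf N)^{-1}$ gives
\begin{equation}\label{proj}
(\Pi_j)_{ik}=\frac1{z_jP'(z_j)}\cdot\frac{\tau_k\,p(z_j)^2}{p'(\tau_i)(z_j-\tau_i)(z_j-\tau_k)} .
\end{equation}
The second factor is a polynomial of degree four in $z_j$, with coefficients independent of $s$ and $j$. Using $p(z_j)=\zeta z_j$, we obtain in particular
\begin{equation}\label{proj11}
(\Pi_j)_{11}=\frac{\tau_1\zeta^2}{p'(\tau_1)}\cdot\frac{z_j}{(z_j+T)^2P'(z_j)} .
\end{equation}
By continuity, \eqref{proj11} also holds when $\tau_3=0$.

\section{Proof of Theorem \ref{thm1}}

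For quasilinear hyperbolic systems, linear stability does not by itself imply nonlinear stability \cite{CN}. The first lemma supplies the link that we need.

\begin{lem}\label{Lnl}
(a) If $\sigma(\K,\ell)>0$, then $\K$ is not stabilizing.

(b) A local feedback \eqref{local} is stabilizing if $\Delta$ has no zero in $\Re s\ge0$ and
\begin{equation}\label{loop}
\sum_{j=2,3}|\pi_j\eta_j|\,e^{\ell(r_j-r_1)}<1 .
\end{equation}
\end{lem}

The next three lemmas replace the energy identity when the energy is indefinite. They rely on the condition
\begin{equation}\label{H}
|\tau_3|<\tau_2\le T/6 .
\end{equation}
We write $x_j=\Re z_j$.

\begin{lem}\label{Lroots}
Condition \eqref{H} holds whenever $\tau_3\ge0$. Under \eqref{H}, the roots of $P$ are simple for $\Re\zeta\ge0$, and the branches with $z_j=\tau_j$ at $\zeta=0$ satisfy
\[
x_1\le-T,\qquad |z_3|\le|\tau_3|,\qquad \tau_3x_3\ge0,\qquad x_2\pm x_3\ge\tau_2-|\tau_3| .
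\]
If $\tau_3\ge0$, then also $|\Im z_1|\le|x_1|$.
\end{lem}

\begin{lem}\label{Lexp}
Assume \eqref{H}. For $s\in i\mathbb R\setminus\{0\}$ we have $\Re\mu_1>0>\Re\mu_2$ and $\Re\mu_3\le r_3^+$, and, if $z_j\neq0$,
\begin{equation}\label{Dj}
\Re\mu_j=\frac3{\eps D_j},\qquad D_j=\frac J{|z_j|^2}-2x_j-E .
\end{equation}
Moreover, $\Re\mu_1\ge\max\{\Re\mu_2,\Re\mu_3\}$ for all $s\ne0$ with $\Re s\ge\sigma_*^+$.
\end{lem}

\begin{lem}\label{Lweights}
If $\tau_3\ge0$, $\Re s\ge0$ and $s\ne0$, then $|(\Pi_1)_{11}|>|(\Pi_2)_{11}|+|(\Pi_3)_{11}|$.
\end{lem}

The last two lemmas produce unstable eigenvalues without any bound on the gains.

\begin{lem}\label{Lkoebe}
Let $q\not\equiv0$ be a polynomial of degree at most four. There is a set $\mathcal E_q$ of at most four points with the following property. Suppose that $z(s)$ is a holomorphic, nowhere vanishing root of $P$ on a disc $|s-s_0|<\rho$ that avoids $\mathcal E_q\cup\{0\}$. Then $q(z(s))\neq0$ on this disc and, for every $w\in\mathbb C$,
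\[
\Big|\frac{(q\circ z)'(s_0)}{q(z(s_0))}\Big|\le\frac{16}\rho,\qquad
|q(w)|\le\Big(1+\frac{4|w-z(s_0)|}{\rho|z'(s_0)|}\Big)^4|q(z(s_0))| .
\]
\end{lem}

\begin{lem}\label{Ltie}
Let $\varphi_{n,i}$, with $i$ in a fixed finite set, be holomorphic and zero-free on $|s-s_n|<\rho_n$. Let $N_n>0$ satisfy $N_n\rho_n\to\infty$. Suppose that
\[
N_n^{-1}\,(\varphi_{n,i}'/\varphi_{n,i})(s_n+y/N_n)\to b_i
\]
locally uniformly in $y\in\mathbb C$, with pairwise distinct constants $b_i$. Suppose also that $\max_i|\varphi_{n,i}(s_n)|$ is attained by at least two indices. Then, along a subsequence, $\sum_i\varphi_{n,i}$ has a zero at $s_n+O(1/N_n)$.
\end{lem}

We now deduce Theorem \ref{thm1} in three steps.

\medskip\noindent\emph{Step 1. The sign of $\sigma_*$.}
From $\lambda_1+\lambda_3=2-\lambda_2$ and $\lambda_1\lambda_3=-\eps/\lambda_2$ we get
\[
r_3-r_1=\frac{\lambda_2(2\lambda_2^2+5\lambda_2-6)-4\eps}{\lambda_2(\lambda_2-\lambda_1)(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)} .
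\]
Since $0<\lambda_2<1$, this is positive if and only if $\eps<1/4$ and $\lambda_2>m$. The equation $\chi(\lambda_2)=0$ reads
\[
f=(1-\lambda_2)^2+\eps\,\frac{1-\lambda_2}{\lambda_2} .
\]
The right side decreases with $\lambda_2$ and equals $F_c(\eps)^{-2}$ at $\lambda_2=m$. Therefore $\sigma_*>0$ if and only if $F>F_c(\eps)$.

\medskip\noindent\emph{Step 2. The feedback $\K=0$.}
We claim that there is no eigenvalue with $\Re s\ge\sigma_*^+$.

If $\tau_3<0$, integrate \eqref{energy} over $(0,\ell)$ for a solution $e^{st}\xi(x)$ with $\Re s\ge0$. All terms on the left are nonnegative, so $\xi_1(0)=0$. Then $\xi(0)=0$ and $\xi\equiv0$.

If $\tau_3\ge0$, $\Re s\ge\sigma_*^+$ and $s\ne0$, then \eqref{Dlocal} and Lemmas \ref{Lroots}--\ref{Lweights} give
\[
|\Delta(s)|\ge e^{\ell\Re\mu_1}\big(|(\Pi_1)_{11}|-|(\Pi_2)_{11}|-|(\Pi_3)_{11}|\big)>0 .
\]
Also $|\Delta(0)|=1+\ell r_1>0$, because $\M_0^2=0$. This proves the claim.

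Condition \eqref{loop} is trivial for $\K=0$, so Lemma \ref{Lnl}(b) yields part (i). The claim also gives $\sigma(0,\ell)\le\sigma_*$ in part (ii).

\medskip\noindent\emph{Step 3. A lower bound for all feedbacks.}
Let $F>F_c(\eps)$. Then $r_3>r_1>0$, so $\tau_3>0$. Fix $\sigma_0<\sigma_*$, and take any lengths $\ell_n\to\infty$ and any matrices $\K_n$. It suffices to find, along a subsequence, eigenvalues with real part at least $\sigma_0-o(1)$.

For $3\times3$ matrices,
\[
\det(\B_0+\B_1X)=\det\B_0+\tr\big(\adj(\B_0)\B_1X\big)+\tr\big(\adj(X)\adj(\B_1)\B_0\big)+\det\B_1\det X .
\]
For $X=e^{\ell\M(s)}$ we have $\adj X=\sum_je^{\ell(\mu_1+\mu_2+\mu_3-\mu_j)}\Pi_j$. Hence, for large $|s|$,
\[
\Delta=\sum_{I\subset\{1,2,3\}}\varphi_{n,I},\qquad \varphi_{n,I}=c_{n,I}\,e^{\ell_n\mu_I},\qquad \mu_I=\sum_{j\in I}\mu_j .
\]
The coefficients with $|I|=0$ or $3$ are constant. By \eqref{proj}, there are polynomials $q_n,\tilde q_n$ of degree at most four such that
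\[
c_{n,\{j\}}=\frac{q_n(z_j)}{z_jP'(z_j)},\qquad c_{n,\{1,2,3\}\setminus\{j\}}=\frac{\tilde q_n(z_j)}{z_jP'(z_j)} .
\]
By Cramer's rule and \eqref{bc}, $c_{n,\{1\}}(\infty)=(\adj(\B_0)\B_1)_{11}=\pm1$. In particular $q_n\not\equiv0$. Along a subsequence the set of identically vanishing terms is fixed, and we discard those terms.

We have $0<1/\lambda_3<1/\lambda_2$ and $\sum_j1/\lambda_j=-(1-f-\eps)/\eps<0$, because $f,\eps<1/4$. So the eight numbers $\mu_I'(\infty)=-\sum_{j\in I}1/\lambda_j$ are distinct. By \eqref{hf} we can choose $R_0$, independent of $n$, such that on $\{|s|\ge R_0\}\cup\{\infty\}$ the roots are holomorphic, $z_jP'(z_j)\neq0$, and the $\mu_I'$ take pairwise distinct values. We may also require
\begin{equation}\label{beats}
\Re(\mu_3-\mu_1)=(T+\tau_3)(\sigma_*-\sigma_0)+O(|s|^{-1})>0\qquad(\Re s=\sigma_0,\ |s|\ge R_0).
\end{equation}

Lemma \ref{Lkoebe} attaches at most eight exceptional points to $q_n$ and $\tilde q_n$. One of the nine strips $|\Im s-\omega|<1$, with $\omega=R_0+1,R_0+3,\dots,R_0+17$, contains none of them. Along a subsequence it is the same strip. On $|\Im s-\omega|\le1/2$ the lemma gives
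\[
c_{n,I}\ne0,\qquad |c_{n,I}'/c_{n,I}|\le C,
\]
and at $s_0=\sigma_0+i\omega$ it gives $|c_{n,\{1\}}|\le C|c_{n,\{3\}}|$. Here $C$ is independent of $n$.

By \eqref{beats}, $|\varphi_{n,\{3\}}(s_0)|>|\varphi_{n,\{1\}}(s_0)|$ for large $n$. On the other hand, for fixed $n$, the term $\varphi_{n,\{1\}}$ dominates all others as $\Re s\to+\infty$ on the line $\Im s=\omega$. So this line contains a point $s_n$ with $\Re s_n\ge\sigma_0$ at which the largest modulus is attained twice. We may assume that $s_n$ converges on the Riemann sphere. Lemma \ref{Ltie} applies with $N_n=\ell_n$ and $b_I=\lim\mu_I'(s_n)$. It gives an eigenvalue with real part at least $\sigma_0-O(1/\ell_n)$.

This proves the limit in part (ii). Lemma \ref{Lnl}(a) completes the proof of Theorem \ref{thm1}.\qed

\section{Proof of the Lemmas}

\subsection{Proof of Lemma \ref{Lnl}}

We write $\|\cdot\|$ for the $L^2(0,\ell)$ norm. The boundary conditions are linear, so small solutions of \eqref{sys}, \eqref{bc} satisfy
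\begin{equation}\label{duhamel}
\xi(t)=S(t)\xi(0)+\int_0^tS(t-t')\mathcal N(t')\,\mathrm dt',\qquad \|\mathcal N\|\le C\|\xi\|_{H^2}^2 .
\end{equation}

(a) Suppose that $\K$ is stabilizing. The data $\delta\phi$ with $\phi\in C_c^\infty(0,\ell)$ are compatible. Dividing \eqref{duhamel} by $\delta$ and letting $\delta\to0$ gives $\|S(t)\phi\|\le Ce^{-\nu t}\|\phi\|_{H^2}$. If $s$ is an eigenvalue, the adjoint generator has an eigenfunction $\phi^*$ with $\langle S(t)\phi,\phi^*\rangle=e^{st}\langle\phi,\phi^*\rangle$. Choosing $\phi$ with $\langle\phi,\phi^*\rangle\ne0$ shows that $\Re s\le-\nu$.

(b) In any strip $0\le\Re s\le R_1$, formulas \eqref{Dlocal} and \eqref{hf} give, as $|s|\to\infty$,
\[
e^{-\ell(r_1-s/\lambda_1)}\Delta(s)=1-\sum_{j=2,3}\pi_j\eta_je^{\ell(r_j-r_1)}e^{-\ell(T+\tau_j)s}+o(1).
\]
By the hypotheses, $|\Delta|$ is bounded below on the strip. The matrices $e^{x\M(s)}$, $|x|\le\ell$, are bounded there by Gronwall's inequality. Variation of constants then bounds the resolvent on the strip, and hence on $\Re s\ge0$. By the Gearhart--Pr\"uss theorem \cite{Pr}, a $C_0$ semigroup on a Hilbert space whose resolvent exists and is uniformly bounded on this half-plane is exponentially stable. So $\|S(t)\|\le Ce^{-\nu_0t}$ for some $\nu_0>0$.

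We next prove a damping estimate. Its use together with linear decay follows \cite{MZ}, and the cross term below is a compensator of Kawashima type. For small $\delta>0$ set
\[
\kappa_j=\frac{|\eta_j|e^{\ell(r_j-r_1)}+\delta}{|\pi_j|+\delta},\qquad
w_1=e^{(\delta-2r_1)x},\qquad w_j=\kappa_je^{-(\delta+2r_j)x}\quad(j=2,3).
\]
By \eqref{loop} we can fix $\delta$ so that
\begin{equation}\label{bdry}
\sum_{j=2,3}\pi_j^2\,\frac{w_j(0)}{w_1(0)}<1,\qquad \sum_{j=2,3}\eta_j^2\,\frac{w_1(\ell)}{w_j(\ell)}<1 .
\end{equation}
Let $\mathbf L(\xi)$ be a smooth matrix of left eigenvectors of the system written in the variables $\xi$, with $\mathbf L(0)=\mathbf I$. Let $\Lambda(\xi)$ be the diagonal matrix of its speeds. Put $Y=\xi_t$ and $Z=\mathbf L(\xi)\xi_{tt}$. Differentiating the system in time gives
\[
Z_t+\Lambda(\xi)Z_x=\Lambda\M_0Z,\qquad Y_t=Z,\qquad Y_x=-\Lambda^{-1}Z+\M_0Y,
\]
up to errors of $L^2$ norm $O(\|\xi\|_{H^2}^2)$. Define
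\[
\mathbb L=\int_0^\ell\Big(\sum_j\frac{w_j}{|\lambda_j|}Z_j^2+\sum_{i\ne j}n_{ij}Z_iY_j+C_1|\xi|^2\Big)\mathrm dx,\qquad
n_{ij}=-\frac{2\operatorname{sgn}(\lambda_i)\,w_i\,(\M_0)_{ij}}{1-\lambda_i/\lambda_j}.
\]
For $C_1$ large, the equation and interpolation show that $\mathbb L$ is equivalent to $\|\xi\|_{H^2}^2$ for small solutions. As in \cite{BC,WWY}, we compute for smooth solutions. The resulting inequality extends, in integrated form, by density.

After integration by parts, the derivative of the first sum consists of $-\delta\int\sum_jw_jZ_j^2$, the off-diagonal terms
\[
2\int\sum_{i\ne j}\operatorname{sgn}(\lambda_i)w_i(\M_0)_{ij}Z_iZ_j,
\]
boundary terms, and an error $O(\|\xi\|_{H^2}^3)$. Since $\xi_{tt}$ satisfies \eqref{local}, it follows from \eqref{bdry} and the Cauchy--Schwarz inequality that, for small solutions, the boundary terms are at most $-c|Z|_\partial^2$. Here $|Z|_\partial=|Z(t,0)|+|Z(t,\ell)|$.

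After integration by parts, the leading part of the derivative of the second sum is
\[
\int\sum_{i\ne j}n_{ij}(1-\lambda_i/\lambda_j)Z_iZ_j,
\]
which cancels the off-diagonal terms. Collecting the remaining terms, we find
\[
\mathbb L'\le-c\|Z\|^2-c|Z|_\partial^2+C\big(\|\xi\|_{H^2}\|\xi\|_{H^1}+|Z|_\partial\|\xi\|_{C^1}+\|\xi\|_{H^2}^3\big).
\]
The $H^1$ and $C^1$ norms are at most $\delta'\|\xi\|_{H^2}+C_{\delta'}\|\xi\|$ for every $\delta'>0$. Thus, while the solution is small in $H^2$,
\begin{equation}\label{damp}
\mathbb L'\le-c_1\mathbb L+C\|\xi\|^2 ,\qquad c_1>0.
\end{equation}

Fix $0<\nu<\min\{\nu_0,c_1/2\}$ and let $\mathbb M(t)=\sup_{t'\le t}e^{\nu t'}\|\xi(t')\|_{H^2}$. By \eqref{duhamel},
\[
\|\xi(t)\|\le Ce^{-\nu t}\big(\|\xi(0)\|+\mathbb M(t)^2\big).
\]
Then \eqref{damp} gives $\mathbb M\le C(\|\xi(0)\|_{H^2}+\mathbb M^2)$. For small data, continuity yields $\mathbb M\le2C\|\xi(0)\|_{H^2}$, and the solution is global by Proposition \ref{wp}.\qed

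\subsection{Proof of Lemma \ref{Lroots}}

Let $\tau_3\ge0$ and $\delta=-\lambda_1$. Then $\lambda_3\le3/2$, so $\lambda_2\ge\frac12+\delta$ and
\[
\tau_2\le\frac{4(1-\delta)}{3(1+2\delta)},\qquad T=\frac{3+2\delta}{3\delta}.
\]
Condition \eqref{H} follows from $(3+2\delta)(1+2\delta)-24\delta(1-\delta)=28\delta^2-16\delta+3>0$.

Now assume \eqref{H}. Then $2T/3\le E<T$, $G>0$ and $|J|\le T^3/36$. The nonzero roots of $P$ solve $\psi(z)=\zeta$, where $\psi(z)=p(z)/z$. For $z=x+iy$,
\begin{equation}\label{psi}
\Re\psi=x^2-y^2+Ex-G+\frac{Jx}{|z|^2},\qquad \Im\psi=-y\Big(\frac J{|z|^2}-2x-E\Big).
\end{equation}
On the line $x=-T$ we have $\Re\psi=-y^2\big(1-J/(T|z|^2)\big)\le0$.

If $\tau_3\ne0$, consider also the half-disc $\{|z|\le|\tau_3|,\ \tau_3x\ge0\}$. On its diameter, $\Re\psi=-y^2-G<0$ for $z\neq0$, and $P(0)=J\ne0$. On its arc, $\Re\psi$ is a convex quadratic function of $x$, negative at $x=0$ and zero at $x=\tau_3$. So $\Re\psi\le0$ there.

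Hence no root meets these curves while $\Re\zeta>0$. As $\zeta\to+\infty$, the roots are asymptotic to $-\sqrt\zeta$, $\sqrt\zeta$ and $J/\zeta$. Thus one root, $z_1$, lies in $x\le-T$, and one root, $z_3$, lies in the half-disc. If $\tau_3=0$, the same conclusion holds with $z_3=0$. The conclusion extends to $\Re\zeta=0$ by continuity.

By \eqref{vieta}, $x_2+x_3\ge\tau_2+\tau_3$. As $x_3\le\tau_3^+$, we also get $x_2-x_3\ge\tau_2-|\tau_3|$. In particular $x_1<x_3<x_2$, so the roots are simple and have the required labels. Finally, if $\tau_3\ge0$, the last three terms of $\Re\psi(z_1)$ in \eqref{psi} are nonpositive. Since $\Re\psi(z_1)\ge0$, this gives $|\Im z_1|\le|x_1|$.\qed

\subsection{Proof of Lemma \ref{Lexp}}

For $s=i\omega$ we have $\Re\mu_j=\omega\Im z_j$ and $\Im\zeta=-3/(\eps\omega)$. So \eqref{Dj} follows from \eqref{psi}. At $\zeta=0$, and for $\tau_j\neq0$, the value of $D_j$ is $D_j^0=-\psi'(\tau_j)=3/(\eps r_j)$.

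By Lemma \ref{Lroots}, $D_1\ge2T-E-|J|/T^2>0$. If $\tau_3\le0$, then $J\le0$ and $x_2>0$, so $D_2<0$. In this case also $\Re\mu_3\le0$, since either $z_3=0$ or $D_3\le2|\tau_3|-E<0$.

Let $\tau_3>0$ and $d=-x_1-T\ge0$. By \eqref{vieta}, $x_2\ge\tau_2+d$. Therefore $D_2\le D_2^0<0$, and
\[
\frac J{|z_3|^2}=\frac{|z_1z_2|^2}J\ge\frac{T^2(\tau_2+d)^2}J\ge\frac J{\tau_3^2}+2d .
\]
It follows that
\[
D_3\ge D_3^0+2d>0,\qquad 0<D_1\le D_1^0+2d .
\]
The first inequality gives $\Re\mu_3\le r_3$. Together they give
\[
\frac1{D_1}-\frac1{D_3}\ge\frac{D_3^0-D_1^0}{(D_1^0+2d)(D_3^0+2d)}\ge\min\Big\{0,\frac1{D_1^0}-\frac1{D_3^0}\Big\}.
\]

In all cases, on $i\mathbb R\setminus\{0\}$,
\[
\Re(\mu_1-\mu_2)\ge0,\qquad \Re(\mu_1-\mu_3)\ge-(r_3-r_1)^+ .
\]
The functions $\mu_1-\mu_j-(T+\tau_j)s$ are holomorphic in $\Re s>0$. They are bounded there, by \eqref{hf} near infinity and by $z_j=O(|s|^{-1/2})$ near zero. The minimum principle yields
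\[
\Re(\mu_1-\mu_2)\ge(T+\tau_2)\Re s,\qquad \Re(\mu_1-\mu_3)\ge(T+\tau_3)(\Re s-\sigma_*^+),
\]
which proves the last assertion.\qed

\subsection{Proof of Lemma \ref{Lweights}}

Put $u_j=z_j+T$, $d=-\Re u_1\ge0$, and
\[
\gamma=\frac{z_3P'(z_1)}{z_1P'(z_3)}=\frac{z_3(z_1-z_2)}{z_1(z_2-z_3)} .
\]
Since $\sum_jz_j/P'(z_j)=0$, formula \eqref{proj11} gives
\[
\frac{(\Pi_2)_{11}}{(\Pi_1)_{11}}=-(1+\gamma)\frac{u_1^2}{u_2^2},\qquad \frac{(\Pi_3)_{11}}{(\Pi_1)_{11}}=\gamma\,\frac{u_1^2}{u_3^2}.
\]
By Lemma \ref{Lroots}, $|u_2|,|u_3|\ge T$. So it is enough to prove
\begin{equation}\label{goal}
\frac{2|\gamma||u_1|^2}{T^2}<1-\frac{|u_1|^2}{|u_2|^2}.
\end{equation}

We first bound the left side. By \eqref{vieta}, $|z_2z_3|=J/|z_1|\le\tau_2\tau_3$, and hence
\[
|z_2+z_3|^2\ge|u_1|^2+(\tau_2+\tau_3)^2,\qquad |z_2-z_3|^2\ge|u_1|^2+(\tau_2-\tau_3)^2 .
\]
Adding these inequalities and using $|z_3|\le\tau_3$ gives $|z_2|\ge|u_1|$. Thus $|u_1|^2\le|z_2||z_2-z_3|$. Also $|z_1-z_2|=|2z_1+E+z_3|\le3|z_1|$. Consequently
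\begin{equation}\label{left}
\frac{2|\gamma||u_1|^2}{T^2}\le\frac{6|z_2z_3|}{T^2}=\frac{6\tau_2\tau_3}{T|z_1|}\le\frac T{6|z_1|}.
\end{equation}

For the right side, write $u_2=\beta-u_1$ with $\beta=T+\tau_2+\tau_3-z_3$. We have $\Re\beta\ge T$, $|\Im\beta|\le T/6$ and $|\Im u_1|\le T+d$. Therefore
\[
|u_2|^2-|u_1|^2\ge T^2+2dT-\tfrac13T(T+d)\ge\tfrac23T(T+d)\ge\tfrac{\sqrt2}3T|z_1| .
\]
Since $|u_2|=|\tau_2+\tau_3-z_3-z_1|\le\frac32|z_1|$, the right side of \eqref{goal} is at least
\[
\frac{4\sqrt2}{27}\,\frac T{|z_1|}>\frac T{5|z_1|}.
\]
Comparison with \eqref{left} proves \eqref{goal}.\qed

\subsection{Proof of Lemmas \ref{Lkoebe} and \ref{Ltie}}

For Lemma \ref{Lkoebe}, let $\mathcal E_q$ be the set of finite values of $3z/(\eps p(z))$ at the zeros of $q$. Since $s=3z(s)/(\eps p(z(s)))$, the function $z(s)$ is injective on the disc, and its image contains no zero of $q$. By Koebe's one-quarter theorem, every zero of $q$ is at distance at least $\rho|z'(s_0)|/4$ from $z(s_0)$. Both inequalities follow by factoring $q$.

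For Lemma \ref{Ltie}, divide $\sum_i\varphi_{n,i}(s_n+y/N_n)$ by $\max_i|\varphi_{n,i}(s_n)|$. Along a subsequence the quotient converges locally uniformly to $\sum_i\alpha_ie^{b_iy}$, with at least two nonzero $\alpha_i$. By linear independence of exponentials, this function is neither zero nor of the form $Ce^{by}$. Hadamard's factorization theorem shows that it has a zero, and Hurwitz's theorem gives the conclusion.\qed

\section{Application to the physical boundary conditions}

We now prove Theorem \ref{thm2}. The first two conditions in \eqref{phys} say that $U(t,0)$ is a multiple of $(1,0,-k_1)^T=R(\frac13)-k_1R(-\frac23)$. By Lagrange interpolation, this vector equals $\sum_j\beta_jR(z_j)$, where, for $\{i,j,k\}=\{1,2,3\}$,
\begin{equation}\label{beta}
\beta_j=\frac{(\frac13-z_i)(\frac13-z_k)-k_1(\frac23+z_i)(\frac23+z_k)}{P'(z_j)} .
\end{equation}
The functional $v+k_2(h+b)$ takes on $R(z)$ the value
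\[
l(z)=\tfrac13-z+k_2(z+\tfrac23)\big(1+\tfrac\eps f(\tfrac13-z)\big).
\]
At $s=\infty$ these quantities reduce to
\begin{equation}\label{binf}
\beta_j^0=\frac{\lambda_j^2}{\chi'(\lambda_j)}\Big(\frac f{\lambda_j-1}-k_1\Big),\qquad
l(\tau_j)=\Big(1-\frac1{\lambda_j}\Big)\Big(1+k_2\frac{\lambda_j-1}f\Big).
\end{equation}
The gains are admissible when $\beta_1^0\,l(\tau_1)\ne0$. Then \eqref{phys} is the local feedback with $\pi_j=\beta_j^0/\beta_1^0$ and $\eta_j=-l(\tau_j)/l(\tau_1)$. Up to a nonzero constant factor,
\begin{equation}\label{Dphys}
\Delta=\sum_{j=1}^3W_je^{\ell\mu_j},\qquad W_j=l(z_j)\beta_j .
\end{equation}

From now on $F$ and $\theta$ are fixed as in Theorem \ref{thm2}, and $\eps$ is small. A bar denotes a limit as $\eps\to0$. We have $\bar\lambda_2=1-1/F$, $\bar\lambda_3=1+1/F$, and
\begin{equation}\label{limits}
\eps T\to1-f,\qquad \bar r_1=\frac3{1-f},\qquad \bar r_3=\frac{F(F-2)}{2(F+1)},\qquad \Gamma=\bar r_1-\bar r_3^+ .
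\end{equation}
Moreover $\bar\tau_2>\bar\tau_3$ and $\bar\tau_2+\bar\tau_3=2/(1-f)-4/3>0$. So \eqref{H} holds, $\tau_2-|\tau_3|\ge c>0$, and $\sigma_*<0$. The assumption $F\ne2$ means that $\bar\tau_3\ne0$.

\subsection{Short channels}

For the gains in part (i), formula \eqref{binf} shows that they are admissible and that
\[
\pi_3=\eta_2=0,\qquad |\pi_2|\le CT^2,\qquad |\eta_3|\le C/T .
\]
Thus \eqref{loop} holds. An eigenfunction with $\Re s\ge0$ satisfies
\[
\xi_j'+\frac s{\lambda_j}\xi_j=-\frac3{\eps p'(\tau_j)}\sum_k\tau_k\xi_k .
\]
The coefficient on the right is $O(1/T)$ for $j=1$ and $O(1)$ for $j=2,3$. Let $Y=\max_x|\sum_k\tau_k\xi_k|$. Integrating each equation from its inflow end gives, in turn,
\[
|\xi_3|\le C\ell Y,\qquad |\xi_1|\le C\ell Y/T,\qquad |\xi_2|\le CT\ell Y .
\]
Hence $Y\le CT\ell Y$. If $\ell\le c_0\eps$ with $c_0$ small, then $Y=0$ and $\xi=0$. Lemma \ref{Lnl}(b) proves part (i).

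\subsection{Long channels}

The gains $k_1=1$, $k_2=0$ are admissible and give
\[
W_j=\frac{(z_j-\frac13)(\frac13+z_i+z_k)}{P'(z_j)} .
\]
Let $\Re s\ge0$, $s\neq0$, and $\varrho=|z_2|$. By Lemma \ref{Lroots} and \eqref{vieta},
\[
\varrho\ge c,\qquad |z_3|\le C,\qquad |z_2-z_3|\ge c\varrho,\qquad |\tfrac13+z_2+z_3|\ge c\varrho,\qquad |z_1|\ge c(T+\varrho).
\]
In particular $W_1\ne0$, and
\begin{align*}
\Big|\frac{W_2}{W_1}\Big|&=\frac{|z_2-\frac13|}{|z_2-z_3|}\cdot\frac{|z_1-z_3|}{|z_1-\frac13|}\cdot\frac{|z_2+E-\frac13|}{|\frac13+z_2+z_3|}\le1+\frac{CT}\varrho,\\
\Big|\frac{W_3}{W_1}\Big|&=\frac{|z_3-\frac13|}{|z_2-z_3|}\cdot\frac{|z_1-z_2|}{|z_1-\frac13|}\cdot\frac{|z_3+E-\frac13|}{|\frac13+z_2+z_3|}\le\frac{CT}{\varrho^2}.
\end{align*}
By these bounds and Lemma \ref{Lexp}, the subharmonic function
\[
\Theta(s)=\sum_{j=2,3}\Big|\frac{W_j}{W_1}\,e^{\ell(\mu_j-\mu_1)}\Big|
\]
is bounded in the right half-plane. We estimate it on $i\mathbb R\setminus\{0\}$, for $\ell$ as in part (iii). There, \eqref{Dj} and \eqref{vieta} give
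\[
\Re\mu_1\ge\frac3{\eps(T+2\varrho+C)} .
\]

If $\varrho\le T/\sqrt{\log T}$, then Lemma \ref{Lexp} and \eqref{limits} give $\Re(\mu_1-\mu_j)\ge\Gamma-o(1)$ for $j=2,3$. Hence
\[
\Theta\le CT\eps^{1+\theta/2}\le\tfrac12 .
\]

If $\varrho>T/\sqrt{\log T}$, then $\Re\mu_1\ge cT/(\varrho\sqrt{\log T})$ and $\Re\mu_2<0$. Also $\Re\mu_3\le C/\varrho^2$. This is clear for $\tau_3<0$, and for $\tau_3>0$ it follows from $D_3=|z_1z_2|^2/J-2x_3-E\ge cT\varrho^2$. Since $\ell\ge c\log T$, we obtain
\[
\Theta\le\exp\Big(\frac T\varrho\big(C-c\sqrt{\log T}\big)\Big)<1 .
\]

By the maximum principle, $\Theta<1$ for all $s\ne0$ with $\Re s\ge0$. So $\Delta$ has no zero there. Letting $s\to i\infty$ in the first case gives \eqref{loop}.

It remains to exclude $s=0$. In a stationary solution of the linearized system, $h$ and $v$ are constant. The boundary conditions give $v=0$ and then $h=0$. Hence $b_x=0$ and $b=0$. Lemma \ref{Lnl}(b) proves part (iii).

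\subsection{Channels of intermediate length}

Suppose that part (ii) is false. Then there is a sequence of parameters and stabilizing gains with
\[
\eps\to0,\qquad T\ell\to\infty,\qquad \ell\le(1-\theta)\Gamma^{-1}\log(1/\eps).
\]
We omit the index and pass to subsequences freely. We shall find a zero with positive real part of
\[
\Delta=\varphi_1+\varphi_2,\qquad \varphi_1=W_1e^{\ell\mu_1},\qquad \varphi_2=W_2e^{\ell\mu_2}+W_3e^{\ell\mu_3}.
\]

\medskip\noindent\emph{Step 1. The limit $\eps\to0$.}
The polynomial $\eps P(z)$ tends to $(1-f)(z-\bar\tau_2)(z-\bar\tau_3)-3z/s$. For $\Re(1/s)\ge0$, the roots $\bar z_2,\bar z_3$ of the limit are distinct by Lemma \ref{Lroots}. They are nonzero because $\bar\tau_2\bar\tau_3\ne0$. So each point of $(i\mathbb R\setminus\{0\})\cup\{\infty\}$ has a fixed neighborhood on which $z_2,z_3$ are holomorphic and converge uniformly to distinct nonzero limits. We work in such neighborhoods. By \eqref{vieta}, $z_1+T\to-\bar r_1/s$ there, and hence
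\begin{equation}\label{z1lim}
s^2z_1'\to\bar r_1,\qquad \mu_1+\frac s{\lambda_1}\to\bar r_1,\qquad \mu_1'=T+O(1).
\end{equation}
For $j=2,3$, the functions $\mu_j+s/\lambda_j$ and $\mu_j'$ are uniformly bounded.

Substituting $z_i+z_k=-E-z_j$ and $z_iz_k=-J/z_j$ in \eqref{beta} gives $W_j=q(z_j)/(z_jP'(z_j))$, where
\[
q(z)=l(z)\Big[\frac z9+\frac{z(E+z)}3-J-k_1\Big(\frac{4z}9-\frac{2z(E+z)}3-J\Big)\Big].
\]
We divide $q$, the $W_j$ and $\Delta$ by $(1+|k_1|)(1+|k_2|)$, keeping the same notation. Along a subsequence, $q/T$ converges to a product of two factors. The first is a nontrivial linear combination of $\frac13-z$ and $z+\frac23$. The second is a nontrivial linear combination of $z/3-\bar\tau_2\bar\tau_3$ and $2z/3+\bar\tau_2\bar\tau_3$. Both pairs are linearly independent, so
\begin{equation}\label{qbar}
q/T\to\bar q\not\equiv0,\qquad \deg\bar q\le2 .
\end{equation}
Consequently
\[
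W_j\to\bar W_j=\pm\frac{\bar q(\bar z_j)}{\bar z_j(\bar z_2-\bar z_3)}\not\equiv0\qquad(j=2,3).
\]
In contrast, $l(z_1)=O(T(1+|k_2|))$ and $\beta_1=O(T^{-2}(1+|k_1|))$. After the normalization this gives
\begin{equation}\label{W1}
|W_1|\le C/T .
\end{equation}

\medskip\noindent\emph{Step 2. Choice of a frequency.}
We claim that there are $\omega,\rho>0$, both comparable to $\max\{1,1/\ell\}$, with the following properties. The disc $|s-i\omega|<2\rho$ lies in one of the neighborhoods of Step 1 and avoids $\mathcal E_q$, and
\begin{equation}\label{claim}
\varphi_2\ne0\ \text{ and }\ \frac{\varphi_2'}{\varphi_2}=O(\ell)\ \text{ on }|s-i\omega|<\rho,\qquad
\Big|\frac{\varphi_2(i\omega)}{\varphi_1(i\omega)}\Big|\to\infty .
\end{equation}
We distinguish three cases. In each, the disc is fixed in the variable $s$ or $y=\ell s$, its radius can be taken small, and there are infinitely many choices of its center. We may assume that the at most four points of $\mathcal E_q$ converge on the Riemann sphere in that variable, so they can be avoided.

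\smallskip
\emph{Case 1: $\ell\to\infty$.} The function $\Re\bar\mu_3(i\omega)$ tends to $0$ as $\omega\to0$, because $\bar z_3$ is bounded, and to $\bar r_3$ as $\omega\to\infty$. Choose $\omega$ with
\[
\Re\bar\mu_3(i\omega)>\bar r_3^+-\theta\Gamma/2,\qquad \bar W_3(i\omega)\ne0 .
\]
On the imaginary axis $\Re(\bar\mu_2+\bar\mu_3)=-\bar r_1$, so $\Re\bar\mu_3>-\bar r_1/2>\Re\bar\mu_2$ at $i\omega$. Hence $\varphi_2=e^{\ell\mu_3}(\bar W_3+o(1))$ on a small fixed disc, which gives the first part of \eqref{claim}. By \eqref{z1lim} and \eqref{W1},
\[
\Big|\frac{\varphi_2(i\omega)}{\varphi_1(i\omega)}\Big|\ge cTe^{-\ell(1+\theta)\Gamma}\ge cT\eps^{1-\theta^2}\to\infty .
\]

\smallskip
\emph{Case 2: $\ell\to\bar\ell\in(0,\infty)$.} For large $|s|$, $\varphi_2$ converges locally uniformly to $\bar W_2e^{\bar\ell\bar\mu_2}+\bar W_3e^{\bar\ell\bar\mu_3}$. This limit is not identically zero, because $\bar W_3/\bar W_2$ is meromorphic at infinity while $e^{\bar\ell(\bar\mu_2-\bar\mu_3)}$ has an essential singularity there. Choose a disc on which the limit has no zero. Then \eqref{claim} holds, with a ratio at least $cT$.

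\smallskip
\emph{Case 3: $\ell\to0$.} Put $s=y/\ell$. Locally uniformly in $y\ne0$,
\[
\frac{q(z_j)}T=\frac{q(\tau_j)}T-\frac{r_j}y\cdot\frac{\ell q'(\tau_j)}T+O(\ell^2)\qquad(j=2,3).
\]
By \eqref{qbar}, $\bar q$ cannot have double zeros at both $\bar\tau_2$ and $\bar\tau_3$. Therefore
\[
\kappa:=\frac1T\sum_{j=2,3}\big(|q(\tau_j)|+\ell|q'(\tau_j)|\big)\ge c\ell .
\]
Since $\bar r_2\bar r_3\ne0$, along a subsequence
\[
\frac{\varphi_2(y/\ell)}\kappa\to\sum_{j=2,3}\Big(\alpha_j+\frac{\alpha_j'}y\Big)e^{-y/\bar\lambda_j},
\]
where the four coefficients are not all zero. As $\bar\lambda_2\ne\bar\lambda_3$, the limit is not identically zero. Choose a disc in the variable $y$ on which it has no zero. Then \eqref{claim} holds, with a ratio at least $cT\ell$.

\medskip\noindent\emph{Step 3. An unstable eigenvalue.}
On the larger disc, $z_1P'(z_1)=-T^3(1+o(1))$. Since $1/\rho=O(\ell)$, Lemma \ref{Lkoebe} and \eqref{z1lim} show that
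\begin{equation}\label{phi1}
\varphi_1\ne0\quad\text{and}\quad \frac{\varphi_1'}{\varphi_1}=T\ell\,(1+o(1))\qquad\text{on }|s-i\omega|<\rho .
\end{equation}
Moreover $\rho|z_1'(i\omega)|\ge c/\rho\ge c'/T$. The second inequality of Lemma \ref{Lkoebe} then gives $|q(z_j)|\le CT^8|q(z_1)|$ at $i\omega$, so $|W_j/W_1|\le CT^{10}$ there for $j=2,3$. The exponential factors contribute at most $e^{C\ell}\le T^{C'}$. Together with \eqref{claim}, this shows that
\[
\mathcal G:=\log\Big|\frac{\varphi_2(i\omega)}{\varphi_1(i\omega)}\Big|\quad\text{satisfies}\quad \mathcal G\to\infty,\qquad \mathcal G=O(\log T).
\]

By \eqref{claim} and \eqref{phi1}, $\log|\varphi_2/\varphi_1|$ has slope $-T\ell(1+o(1))$ along the horizontal radius starting at $i\omega$. Since $\mathcal G/(T\ell)=o(\rho)$, it vanishes at a point $\hat s$ of that radius with
\[
\Re\hat s=(1+o(1))\frac{\mathcal G}{T\ell}.
\]
Lemma \ref{Ltie}, applied at $\hat s$ with $N_n=T\ell$ and $(b_1,b_2)=(1,0)$, gives a zero of $\Delta$ at $\hat s+O(1/(T\ell))$. Its real part is eventually positive, because $\mathcal G\to\infty$. This contradicts Lemma \ref{Lnl}(a) and completes the proof of Theorem \ref{thm2}.\qed

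\begin{rem}\label{sub}
For subcritical flows the energy of \cite{WWY} suffices. Let $F<1$ and $\eps<(4f-1)(f-1)$, and take $k_1=2f-1$, $k_2=-f$. In the variables $U$, the flux in \eqref{energy} is $2/(3\eps)$ times
\[
\Phi=\tfrac12(f+\eps)h^2+(2f-1)hv+\tfrac12v^2+fb(2v-h).
\]
Under \eqref{phys},
\[
\Phi|_{x=0}=\tfrac12\big(\eps-(4f-1)(f-1)\big)h^2,\qquad
\Phi|_{x=\ell}=\tfrac12(3f+\eps)h^2-2hv+\tfrac52v^2 .
\]
These forms are negative and positive definite, respectively. Hence the gains are admissible, and \eqref{energy} excludes eigenvalues with $\Re s\ge0$. The Cauchy--Schwarz inequality gives $\sum_j|\pi_j\eta_j|<1$, which implies \eqref{loop} because $r_2,r_3<0<r_1$. By Lemma \ref{Lnl}(b), these gains are stabilizing for every length.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BC} G. Bastin and J.-M. Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser/Springer, Cham, 2016.

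\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems. \emph{SIAM J. Math. Anal.}, 47(3):2220--2240, 2015.

\bibitem{DV} C. Di Cristo and A. Vacca. On the convective nature of roll waves instability. \emph{J. Appl. Math.}, 2005(3):259--271, 2005.

\bibitem{DBC} A. Diagne, G. Bastin, and J.-M. Coron. Lyapunov exponential stability of 1-D linear hyperbolic systems of balance laws. \emph{Automatica}, 48:109--114, 2012.

\bibitem{DDTK} A. Diagne, M. Diagne, S. Tang, and M. Krstic. Backstepping stabilization of the linearized Saint-Venant-Exner model. \emph{Automatica}, 76:345--354, 2017. arXiv:1505.06367.

\bibitem{GG} M. Gugat and S. Gerster. On the limits of stabilizability for networks of strings. \emph{Systems Control Lett.}, 131:104494, 2019.

\bibitem{HY} M. Herty and W.-A. Yong. Feedback boundary control of linear hyperbolic systems with relaxation. \emph{Automatica}, 69:12--17, 2016.

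\bibitem{HWZ} X. Huang, Z. Wang, and S. Zhou. The dichotomy property in stabilizability of $2\times2$ linear hyperbolic systems. arXiv:2308.09235, 2023.

\bibitem{Kul} A. G. Kulikovskii. On the stability of homogeneous states. \emph{J. Appl. Math. Mech.}, 30(1):180--187, 1966.

\bibitem{MZ} C. Mascia and K. Zumbrun. Stability of large-amplitude shock profiles of general relaxation systems. \emph{SIAM J. Math. Anal.}, 37(3):889--913, 2005.

\bibitem{PW} C. Prieur and J. J. Winkin. Boundary feedback control of linear hyperbolic systems: application to the Saint-Venant-Exner equations. \emph{Automatica}, 89:44--51, 2018.

\bibitem{Pr} J. Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.}, 284(2):847--857, 1984.

\bibitem{SS} B. Sandstede and A. Scheel. Absolute and convective instabilities of waves on unbounded and large bounded domains. \emph{Phys. D}, 145:233--277, 2000.

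\bibitem{VCRC} R. Vesipa, C. Camporeale, L. Ridolfi, and J.-M. Chomaz. On the convective-absolute nature of river bedform instabilities. \emph{Phys. Fluids}, 26:124104, 2014.

\bibitem{WWY} K. Wang, Z. Wang, and W. Yao. Boundary feedback stabilization of quasilinear hyperbolic systems with partially dissipative structure. arXiv:2003.12942, 2020.

\bibitem{Yong} W.-A. Yong. Singular perturbations of first-order hyperbolic systems with stiff source terms. \emph{J. Differential Equations}, 155(1):89--132, 1999.

\end{thebibliography}

\end{document}
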